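\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sd}{sd}

\title{Gaps in Polyak-\L ojasiewicz-Kurdyka Exponents\\ of Constrained Difference Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a Polyak-\L ojasiewicz-Kurdyka (PLK) condition with exponent $q\in(0,1/2)$, generic descent methods either terminate finitely or converge superlinearly. Such lower exponents cannot occur at local minimizers of $g-h$, with $g$ of class ${\cal C}^{1,1}$ and $h$ convex, unless $g-h$ is locally constant. We ask whether constraints can create them. For cone reducible feasible sets, we prove that any exponent $q<2^{-d}$ can be replaced by $0$, where $d\ge1$ bounds the singularity degree of the normal cone at the minimizer. For smooth objectives the same is true for $q<1/3$, regardless of $d$. Both thresholds are attained. When the tangent cone is semialgebraic, lower exponents force finite termination for all such objectives if and only if the normal cone is facially exposed. In particular, the superlinear alternative never occurs under lower exponents at local minimizers of polyhedral, nondegenerate second-order cone, and nondegenerate semidefinite programs.
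\end{abstract}

\section{Introduction, Definitions, and Main Question}

This paper studies which PLK exponents are possible for optimization problems built from smooth data. We begin with the condition itself. Throughout, $\partial$ and $N_C$ denote the limiting subdifferential and normal cone, and $T_C$ denotes the tangent cone; see \cite{RW}.

\begin{definition}[\bf exponent PLK conditions]
Let $\phi\colon\R^n\to\R\cup\{\infty\}$ be continuous on its closed domain, let $\phi(\bar x)<\infty$, and let $q\in[0,1)$.

{\bf(i)} The function $\phi$ satisfies PLK$(q)$ at $\bar x$ if there is $c>0$ such that
\[
\dist\big(0,\partial\phi(x)\big)\ge c\big(\phi(x)-\phi(\bar x)\big)^q
\quad\text{for all $x$ near $\bar x$ with }\phi(\bar x)<\phi(x)<\infty .
\]

{\bf(ii)} It has a \emph{lower exponent} at $\bar x$ if PLK$(q)$ holds for some $q\in(0,1/2)$. We call the lower exponent \emph{genuine} if, in addition, PLK$(0)$ fails.
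\end{definition}

The generic descent methods of Attouch, Bolte and Svaiter \cite{ABS} produce sequences that satisfy, for some $a,b>0$ and all $k$,
\begin{itemize}
\item[$({\cal H}1)$] $\phi(x^{k+1})+a\|x^{k+1}-x^k\|^2\le\phi(x^k)$;
\item[$({\cal H}2)$] $\dist\big(0,\partial\phi(x^{k+1})\big)\le b\|x^{k+1}-x^k\|$.
\end{itemize}
Suppose that such a sequence converges to $\bar x$. Under PLK$(0)$ it is eventually constant: $({\cal H}2)$ gives $\phi(x^k)=\phi(\bar x)$ for large $k$, and then $({\cal H}1)$ applies. Under a lower exponent, Bento, Mordukhovich, Mota and Nesterov \cite[Theorems~2 and~3]{BMMN} proved that it \emph{either terminates or converges superlinearly}. Qian and Pan \cite{QP} obtained the Q-order $1/(2q)$.

The examples of lower exponents in \cite{BMMN} all contain a fractional power such as $|x|^{3/2}$, and \cite[Theorem~7]{BMMN} explains why. If $g$ is ${\cal C}^{1,1}$ and $h$ is convex, then $g-h$ has no lower exponent at a local minimizer, apart from the vacuous case where it is locally constant. For $h=0$ see also \cite[Remark~2.21]{RB}. The argument uses a gradient step, which is not available when there are constraints or a nonsmooth convex term. Indeed, PLK$(0)$ holds for every solvable linear program. This leads to our question:
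\begin{center}
\emph{Which constraints can create a genuine lower exponent, and how small can it be?}
\end{center}
We consider the \emph{constrained difference program}
\[
({\cal P})\qquad\text{minimize }\ \phi:=\psi+\delta_C,\qquad\psi:=g-h,
\]
near a local minimizer $\bar x$. Here $g$ is ${\cal C}^{1,1}$ and $h$ is finite and convex around $\bar x$, while $\delta_C$ is the indicator function of a closed set $C\subset\R^n$. Convex regularizers are included by passing to epigraphs. Smoothness of the constraints is expressed by the ${\cal C}^{1,1}$ version of a standard notion of Bonnans and Shapiro \cite[Section~3.4.4]{BS}.

\begin{definition}[\bf cone reducibility]
A closed set $C$ is \emph{reducible at} $x\in C$ if $T_C(x)$ is convex and there is a ${\cal C}^{1,1}$ diffeomorphism $\Phi\colon U\to U'$ between neighborhoods of $x$ and $0$, called a \emph{chart}, such that
\[
\Phi(x)=0,\qquad\nabla\Phi(x)=I,\qquad\Phi(C\cap U)=T_C(x)\cap U'.
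\]
It is \emph{reducible around} $\bar x$ if it is reducible at all its points near $\bar x$. A \emph{reducible cone} is a closed convex cone that is reducible at each of its points.
\end{definition}

Thus $C$ looks like a convex cone in suitable coordinates, but it need not be convex. The answer to our question depends on the normal cone $N_C(\bar x)$, through the facial reduction of Borwein and Wolkowicz \cite{BW} and the singularity degree of Sturm \cite{Sturm}.

\begin{definition}[\bf singularity degree]
Let $N\subset\R^n$ be a closed convex cone with polar $N^\circ$, and let $v\in N$. A \emph{$v$-chain} is a finite, possibly empty, sequence $(y_0,\dots,y_{m-1})$ such that
\[
y_i\in N_i^\circ\cap v^\perp,\qquad\text{where }N_0:=N\text{ and }N_{i+1}:=N_i\cap y_i^\perp .
\]
The chain is \emph{complete} if $v\in\ri N_m$. The \emph{singularity degree} $\sd(N)$ is the least $d$ such that every $v\in N$ has a complete chain of length at most $d$.
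\end{definition}

We have $\sd(N)\le1$ if and only if $N$ is \emph{facially exposed}, that is, each of its faces has the form $N\cap y^\perp$ with $y\in N^\circ$. Also $\sd(N)\le n-1$ for $n\ge2$. Indeed, an incomplete chain can be extended so as to lower $\dim N_i$, and cones of dimension at most two are facially exposed.

Let $C$ be reducible around $\bar x$, and put $d:=\max\{1,\sd(N_C(\bar x))\}$. We prove the following.
\begin{itemize}
\item PLK$(q)$ with $q<2^{-d}$ implies PLK$(0)$. If $h=0$, then so does PLK$(q)$ with $q<1/3$. No definability, strict complementarity, or isolatedness of the minimizer is assumed.
\item If $T_C(\bar x)$ is semialgebraic, then some program $({\cal P})$ over $C$ has a genuine lower exponent at $\bar x$ \emph{if and only if} $N_C(\bar x)$ has a nonexposed face. The same condition decides whether the superlinear alternative can occur.
\item The thresholds $2^{-d}$ and $1/3$ are attained. In particular, the smallest positive optimal exponent over reducible sets in $\R^n$, $n\ge2$, is exactly $2^{1-n}$.
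\end{itemize}

Much of the literature on PLK exponents, such as the calculus in \cite{LP,JO}, shows that a given exponent is valid. Second-order conditions under which $1/2$ is the optimal exponent are given in \cite{LMY}. Closest to our question, besides \cite{BMMN,RB}, are the results of Lewis and Tian \cite{LT} and of Wu, Lee and Xie \cite{WLX}. They transfer the PLK property between a function and its restriction to an identifiable manifold, where smooth arguments can be used. For smooth objectives, such a manifold is normally provided by strict complementarity, $-\nabla g(\bar x)\in\ri N_C(\bar x)$, which says that the empty chain is complete. The thresholds above come from longer chains. To our knowledge, neither they nor the role of facial exposedness has been observed before.

Section~\ref{sec:sat} develops the geometry of reducible cones that we need. Section~\ref{sec:gap} proves the two gap theorems, and Section~\ref{sec:char} proves the characterization by facial exposedness. Section~\ref{sec:sharp} shows that the thresholds and the main assumptions cannot be relaxed. Section~\ref{sec:spec} treats conic and regularized models, and Section~\ref{sec:final} lists open questions. We write $\lin T:=T\cap(-T)$ for the lineality space of a convex cone $T$.

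\section{Saturated Subsets of Reducible Cones}\label{sec:sat}

Reducibility is preserved by local ${\cal C}^{1,1}$ diffeomorphisms, and in particular by dilations. Hence $T_C(\bar x)$ is a reducible cone whenever $C$ is reducible around $\bar x$. In this section $T$ is a reducible cone. For $y\in T$ put
\[
T[y]:=T_T(y),\qquad\nu_T(y):=\dim N_T(y).
\]
Then $T[y]$ is a reducible cone containing $T$, and $T[y]^\circ=N_T(y)=T^\circ\cap y^\perp$. Two elementary facts about convex cones are used repeatedly. First, $\nu_T(y)\le\nu_T(0)$, with equality exactly when $y\in\lin T$. Second, for $v\in T^\circ$,
\begin{equation}\label{ri}
v\in\ri T^\circ\iff T\cap v^\perp=\lin T .
\end{equation}
A chart $\Phi$ of $T$ at $y$ satisfies $N_T(x)=\nabla\Phi(x)^\top N_{T[y]}(\Phi(x))$, so it preserves the dimension of normal cones. Therefore, for $x\in T$ near $y$,
\begin{equation}\label{stratum}
\nu_T(x)\le\nu_T(y),\quad\text{with equality if and only if }\Phi(x)\in\lin T[y].
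\end{equation}

\begin{definition}[\bf saturated sets]
A closed, possibly empty, set $Z\subset T$ is \emph{saturated} if it contains every continuous path in $T$ that meets $Z$ and along which $\nu_T$ is constant. For $y\in T$ we put $Z[y]:=T_Z(y)$ if $y\in Z$, and $Z[y]:=\emptyset$ otherwise.
\end{definition}

For example, the positive semidefinite matrices of rank at most $r$ form a saturated set. Positive dilations and translations by $\lin T$ do not change normal cones, so they preserve saturated sets. Thus a nonempty saturated set is a cone containing $\lin T$, and
\begin{equation}\label{lin}
Z[y]=Z\quad\text{for all }y\in\lin T .
\end{equation}
The same operations turn any $x\in T\setminus\lin T$ into a unit vector orthogonal to $\lin T$. We call this \emph{normalizing} $x$.

\begin{lemma}[\bf localization]\label{lem:loc}
{\bf(i)} Let $B$ be an open ball centered at $0$. Suppose that $W\subset T\cap B$ is closed in $B$ and contains every path in $T\cap B$ that meets $W$ and has constant $\nu_T$. Then $W=Z\cap B$ for a saturated set $Z$.

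{\bf(ii)} Let $Z\subset T$ be saturated and let $\Phi$ be a chart at $y\in T$. Then $Z[y]$ is saturated in $T[y]$, and the image of $Z$ under $\Phi$ coincides with $Z[y]$ near $0$. If $y\in Z$, then $\dist(\Phi(x),Z[y])\le2\dist(x,Z)$ for $x$ near $y$.
\end{lemma}
\begin{proof}
In (i) take $Z:=\bigcup_{t>0}tW$. Radial paths show that $Z\cap B=W$. Any convergent sequence or compact path can be scaled into $B$, so $Z$ is closed and saturated. In (ii), assertion (i) shows that the image of $Z$ coincides near $0$ with a saturated subset $Z'$ of $T[y]$. If $y\notin Z$, then $0\notin Z'$ and $Z'$ is empty. Otherwise $Z'$ is a closed cone, and $\nabla\Phi(y)=I$ gives both $Z'=T_Z(y)$ and the distance estimate.
\end{proof}

Iterated tangent cones of a nonconvex set generally depend on the order of the base points. The next lemma shows that this does not happen for saturated sets.

\begin{lemma}[\bf commutation of tangent cones]\label{lem:comm}
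If $Z\subset T$ is saturated and $y,z\in T$, then
\[
Z[z][y]=Z[z+y]=Z[y][z].
\]
\end{lemma}
\begin{proof}
We first show that if $x\in T$ and $x+te\in T$ for small $t>0$, then
\begin{equation}\label{germ}
Z[x+te]=Z[x][e]\quad\text{for all small }t>0 .
\end{equation}
Put $T':=T[x][e]$ and $Z':=Z[x][e]$. For small $t>0$,
\[
N_T(x+te)=N_T(x)\cap N_T(x+2te)=T^\circ\cap x^\perp\cap e^\perp ,
\]
so $T[x+te]=T'$. Take a chart $\Phi$ of $T$ at $x$ and a chart $\Psi$ of $T[x]$ at $e$. Define
\[
e_t:=\Phi(x+te)/t,\qquad e_0:=e,\qquad A_t:=\nabla\Psi(e_t)\nabla\Phi(x+te).
\]
The matrices $A_t$ are invertible and continuous in small $t\ge0$, with $A_0=I$. A cone has the same tangent cone at $te_t$ as at $e_t$. Two applications of Lemma~\ref{lem:loc}(ii) therefore give, for small $t>0$,
\[
A_tT'=T'[\Psi(e_t)],\qquad A_tZ[x+te]=Z'[\Psi(e_t)].
\]
The first identity implies $\nu_{T'}(\Psi(e_t))=\nu_{T'}(0)$, so $\Psi(e_t)\in\lin T'$. By \eqref{lin}, we get $A_tT'=T'$ and $A_tZ[x+te]=Z'$. For $\xi\in T'$, the path $s\mapsto A_s\xi$, $0\le s\le t$, thus lies in $T'$ and has constant $\nu_{T'}$. Since $Z'$ is saturated,
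\[
\xi\in Z'\iff A_t\xi\in Z'\iff\xi\in Z[x+te],
\]
which proves \eqref{germ}.

Apply \eqref{germ} with $x=z+t_0y$, $t_0>0$, and $e=\pm y\in\lin T[x]$. Together with \eqref{lin}, it shows that $t\mapsto Z[z+ty]$ is locally constant on $(0,\infty)$, hence constant. Its value is $Z[z][y]$ by \eqref{germ} with $x=z$ and $e=y$. The other equality follows by symmetry.
\end{proof}

Given $v\in T^\circ$ and a $v$-chain $(y_0,\dots,y_{m-1})$ of the cone $N=T^\circ$, write
\[
T_i:=T[y_0]\cdots[y_{i-1}]=N_i^\circ,\qquad Z_i:=Z[y_0]\cdots[y_{i-1}].
\]
The following lemma says that one complete chain suffices to verify that $Z$ is identifiable in the sense of Drusvyatskiy and Lewis \cite{DL}.

\begin{lemma}[\bf identification from one chain]\label{lem:ident}
Let $Z\subset T$ be saturated and let $v\in T^\circ$. If $Z_m\ne\emptyset$ for some complete $v$-chain of length $m$, then
\[
\inf_{x\in T\setminus Z}\dist\big(v,N_T(x)\big)>0 .
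\]
\end{lemma}
\begin{proof}
The hypothesis passes from $(T,Z)$ to $(T[z],Z[z])$ for every $z\in T\cap v^\perp$. Indeed, $z$ belongs to each $T_i$, and $z\in T_m\cap v^\perp=\lin T_m$ by \eqref{ri}. Repeated use of Lemma~\ref{lem:comm} gives
\[
T[z][y_0]\cdots[y_{i-1}]=T_i[z]\supset T_i,\qquad Z[z][y_0]\cdots[y_{m-1}]=Z_m[z]=Z_m .
\]
Since also $T_m[z]=T_m$, the same sequence is a complete $v$-chain for $T[z]$, and it ends with the same nonempty set.

We now argue by induction on $\dim T^\circ$. Note that $Z\ne\emptyset$, so $\lin T\subset Z$. If $\dim T^\circ=0$, then $Z=T$ and there is nothing to prove. Otherwise, suppose that $x_j\in T\setminus Z$, $v_j\in N_T(x_j)$, and $v_j\to v$. After normalizing and passing to a subsequence, $x_j\to z\in T\setminus\lin T$. From $\ip{v_j}{x_j}=0$ we get $z\in v^\perp$. In a chart $\Phi$ at $z$, the points $\Phi(x_j)$ lie in $T[z]\setminus Z[z]$ and have normals $\nabla\Phi(x_j)^{-\top}v_j\to v$. As $\dim T[z]^\circ<\dim T^\circ$, this contradicts the induction hypothesis.
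\end{proof}

The last lemma describes what an incomplete chain of length one produces.

\begin{lemma}[\bf arcs from incomplete chains]\label{lem:arc}
Let $-p\in T^\circ$ and $y\in T\cap p^\perp$, and suppose that the $(-p)$-chain $(y)$ is not complete. Let $Z$ be saturated with $Z[y]=\lin T[y]$. Then there are $c>0$ and points $y_t\in T$ such that, as $t\downarrow0$,
\[
\|y_t-y\|=O(t),\quad\ip p{y_t}=O(t^2),\quad\dist(y_t,Z)\ge ct,\quad\dist\big(-p,N_T(y_t)\big)\to0 .
\]
\end{lemma}
\begin{proof}
By \eqref{ri} there is $\xi\in T[y]\cap p^\perp$ outside $\lin T[y]$. With a chart $\Phi$ at $y$, put $y_t:=\Phi^{-1}(t\xi)=y+t\xi+O(t^2)$. The first two claims follow, and the third comes from Lemma~\ref{lem:loc}(ii). Since $-p\in N_{T[y]}(t\xi)$, we have $-\nabla\Phi(y_t)^\top p\in N_T(y_t)$, which gives the fourth.
\end{proof}

\section{Gap Theorems for PLK Exponents}\label{sec:gap}

We return to $({\cal P})$ and put $\partial^+\psi(x):=\nabla g(x)-\partial h(x)$. Near $\bar x$, this mapping is bounded, has nonempty values and closed graph, and satisfies $\partial\phi(x)\subset\partial^+\psi(x)+N_C(x)$. There is also $L>0$ such that
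\begin{equation}\label{sc}
\psi(x')\le\psi(x)+\ip p{x'-x}+L\|x'-x\|^2\quad\text{for $x,x'$ near $\bar x$ and }p\in\partial^+\psi(x).
\end{equation}
Conversely, if each $x$ near $\bar x$ admits some $p$ as in \eqref{sc}, then $L\|\cdot\|^2-\psi$ is convex near $\bar x$. Hence the class of objectives is invariant under ${\cal C}^{1,1}$ changes of variables. The set $\partial^+\psi(x)$ is the Clarke subdifferential and transforms by the chain rule.

Let $S$ be the set of feasible points with value $\phi(\bar x)$. We use PLK$(q)$ only through the \emph{error bound}
\begin{equation}\label{eb}
\dist(x,S)\le\kappa\big(\phi(x)-\phi(\bar x)\big)^{1-q}\quad\text{for all feasible $x$ near }\bar x .
\end{equation}
That PLK$(q)$ implies \eqref{eb} is well known; cf.\ \cite{BDLM}. To see it, minimize $(\phi(z)-\phi(\bar x))^{1-q}+\frac12c(1-q)\|z-x\|$ over $z$ in a small closed ball about $\bar x$. The minimizer satisfies $\frac12c(1-q)\|z-x\|\le(\phi(x)-\phi(\bar x))^{1-q}$, so it is interior for $x$ near $\bar x$. Fermat's rule and PLK$(q)$ then force $z\in S$.

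The conclusion of both theorems will be that, for some $\varepsilon>0$,
\begin{equation}\label{sharp}
\dist\big(0,\partial^+\psi(x)+N_C(x)\big)\ge\varepsilon\quad\text{for all $x\in C\setminus S$ near }\bar x .
\end{equation}
This implies PLK$(0)$. Both \eqref{eb} and \eqref{sharp} are invariant under charts, up to constants. In the proofs we therefore assume that \emph{$C=T$ is a reducible cone, $\bar x=0$, and $\psi(0)=0$}.

\begin{lemma}[\bf rigidity of solution sets]\label{lem:rigid}
If \eqref{eb} holds with $q<1/2$, then $S$ coincides near $0$ with a saturated set $Z\subset T$.
\end{lemma}
\begin{proof}
We first show that $S$ contains every small $\xi\in\lin T$. Let $s\in S$ be near $0$ and let $p\in\partial^+\psi(s)$. Since $s$ is a local minimizer and $s+\lin T\subset T$, inequality \eqref{sc} gives $p\perp\lin T$. By \eqref{sc} and \eqref{eb},
\[
\dist(s+e,S)\le\kappa'\|e\|^{2(1-q)}\quad\text{for all small }e\in\lin T,
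\]
with $\kappa'$ independent of $s$. Put $s_0:=0$, and let $s_{j+1}$ be a point of $S$ nearest to $s_j+\xi/k$. By induction, for large $k$ and $j\le k$, these points stay near $0$ and
\[
\|s_j-j\xi/k\|\le j\kappa'(\|\xi\|/k)^{2(1-q)} .
\]
As $2(1-q)>1$, letting $j=k\to\infty$ gives $\xi\in S$.

Every $x\in S$ in a small ball $B$ about $0$ is again a local minimizer at which \eqref{eb} holds. Apply the preceding argument in a chart at $x$. By \eqref{stratum}, $S$ contains all $x'\in T$ near $x$ with $\nu_T(x')=\nu_T(x)$. Hence, along a path in $T\cap B$ with constant $\nu_T$, the parameters at which the path lies in $S$ form an open and closed set. Lemma~\ref{lem:loc}(i) completes the proof.
\end{proof}

For $T=\R^n$, the lemma says that $\psi$ is locally constant, which recovers \cite[Theorem~7]{BMMN}. We can now prove the main gap theorem.

\begin{theorem}[\bf gap for difference programs]\label{thm:gap}
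Let $\bar x$ be a local minimizer of $({\cal P})$, let $C$ be reducible around $\bar x$, and put $d:=\max\{1,\sd(N_C(\bar x))\}$. If {\rm PLK}$(q)$, or merely the error bound \eqref{eb}, holds with $q<2^{-d}$, then \eqref{sharp} and {\rm PLK}$(0)$ hold at $\bar x$.
\end{theorem}
\begin{proof}
Take $Z$ from Lemma~\ref{lem:rigid} and fix $p\in\partial^+\psi(0)$. Minimality and \eqref{sc} give $-p\in T^\circ$. Choose a complete $(-p)$-chain $(y_0,\dots,y_{m-1})$ with $m\le d$, and note that $\ip p\cdot\ge0$ on each $T_i$. We claim that for $i=0,\dots,m$, the set $Z_i$ is nonempty and
\begin{equation}\label{double}
\dist(x,Z_i)\le\kappa_i\big(\ip px+\|x\|^2\big)^{1-2^iq}\quad\text{for $x\in T_i$ near }0 .
\end{equation}
For $i=0$ this follows from \eqref{sc} and \eqref{eb}.

Assume the claim for some $i<m$, and put $\gamma:=1-2^iq$. Then $2\gamma-1=1-2^{i+1}q>0$. Let $x\in T_i$ be near $y_i$, so that $\ip px$ is small. For small $r>\ip px$, apply \eqref{double} at $rx$. Since $Z_i$ is a cone,
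\[
\dist(x,Z_i)\le\kappa_ir^{-1}\big(r\ip px+r^2\|x\|^2\big)^\gamma\le\kappa_i'r^{2\gamma-1}.
\]
Letting $r\downarrow\ip px$ yields
\begin{equation}\label{scaled}
\dist(x,Z_i)\le\kappa_i'\ip px^{1-2^{i+1}q}\quad\text{for $x\in T_i$ near }y_i .
\end{equation}
In particular $y_i\in Z_i$, so $Z_{i+1}\ne\emptyset$. Let $\Phi$ be a chart of $T_i$ at $y_i$. For small $\xi\in T_{i+1}$, the point $x:=\Phi^{-1}(\xi)$ satisfies $\ip px=\ip p\xi+O(\|\xi\|^2)$. Thus \eqref{scaled} and Lemma~\ref{lem:loc}(ii) give \eqref{double} for $i+1$.

We have shown that $Z_m\ne\emptyset$. By Lemma~\ref{lem:ident},
\begin{equation}\label{away}
\inf_{x\in T\setminus Z}\dist\big(-p,N_T(x)\big)>0\quad\text{for every }p\in\partial^+\psi(0).
\end{equation}
If \eqref{sharp} failed, there would be $x_j\to0$ in $T\setminus Z$ and $p_j\in\partial^+\psi(x_j)$ with $\dist(-p_j,N_T(x_j))\to0$. A cluster point of $\{p_j\}$ would belong to $\partial^+\psi(0)$ and violate \eqref{away}.
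\end{proof}

For smooth objectives there is a gap that does not shrink as the singularity degree grows.

\begin{theorem}[\bf dimension-free gap for smooth objectives]\label{thm:smooth}
In the setting of Theorem~{\rm\ref{thm:gap}}, suppose that $h=0$. If {\rm PLK}$(q)$, or merely \eqref{eb}, holds with $q<1/3$, then \eqref{sharp} and {\rm PLK}$(0)$ hold at $\bar x$.
\end{theorem}
\begin{proof}
Take $Z$ from Lemma~\ref{lem:rigid}, and put $p:=\nabla\psi(0)$ and $F:=T\cap p^\perp$. Since $\psi$ vanishes on the cone $Z$ near $0$, we have $Z\subset F$. The derivation of \eqref{scaled} for $i=0$ needs only $q<1/2$ and applies to every $y_0\in F$. Hence $Z=F$.

Choose $y\in\ri F$. Then $Z[y]$ is a linear subspace that is saturated in $T[y]$, so $Z[y]=\lin T[y]$. Suppose that the $(-p)$-chain $(y)$ is not complete, and take $y_t$ from Lemma~\ref{lem:arc}. The segment from $ty$ to $ty_t$ has length $O(t^2)$, and $\nabla\psi=p+O(t)$ on it. Since $\psi(ty)=0$,
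\[
\psi(ty_t)=t\ip p{y_t-y}+O(t^3)=O(t^3),\qquad\dist(ty_t,Z)\ge ct^2 .
\]
This contradicts \eqref{eb}, because $3(1-q)>2$. Thus $(y)$ is complete. Lemma~\ref{lem:ident} gives \eqref{away}, and we conclude as before.
\end{proof}

\begin{remark}[\bf comparison with known results]
{\bf(i)} The loss of a factor two at each facial reduction step goes back to Sturm \cite{Sturm}, who proved that linear matrix inequalities of singularity degree $d$ admit an error bound with H\"older exponent $2^{-d}$. Theorem~\ref{thm:gap} does not assert that an error bound exists. It says that a H\"older exponent above $1-2^{-d}$ improves to $1$, so that the minimum is weakly sharp in the sense of Burke and Ferris \cite{BF}.

{\bf(ii)} In the ranges covered by Theorems~\ref{thm:gap} and~\ref{thm:smooth}, the superlinear rates of \cite{BMMN,QP} for sequences satisfying $({\cal H}1)$ and $({\cal H}2)$ improve to finite termination.
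\end{remark}

\section{Characterization via Facial Exposedness}\label{sec:char}

When the normal cone is facially exposed, Theorem~\ref{thm:gap} covers all lower exponents. This section proves the converse.

\begin{theorem}[\bf when genuine lower exponents exist]\label{thm:char}
Let $C$ be reducible around $\bar x$, and let $T_C(\bar x)$ be semialgebraic. Consider all programs $({\cal P})$ over $C$ for which $\bar x$ is a local minimizer. The following are equivalent:
\begin{itemize}
\item[\bf(a)] The cone $N_C(\bar x)$ is facially exposed.
\item[\bf(b)] None of these programs has a genuine lower exponent at $\bar x$.
\item[\bf(c)] For each of these programs with a lower exponent at $\bar x$, every sequence that satisfies $({\cal H}1)$ and $({\cal H}2)$ and converges to $\bar x$ is eventually constant.
\end{itemize}
The implications {\rm(a)}$\Rightarrow${\rm(b)}$\Rightarrow${\rm(c)} hold without semialgebraicity.
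\end{theorem}

We use the following standard facts \cite{DM}. Semialgebraic families of nonempty sets admit semialgebraic selections. A semialgebraic function of $t>0$ is ${\cal C}^1$ and monotone for small $t$, so a bounded semialgebraic curve has finite length near $t=0$. If such a function tends to $\infty$ as $t\downarrow0$, then it exceeds $t^{-\eta}$ for some $\eta>0$ and all small $t$.

\begin{proof}
Theorem~\ref{thm:gap} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) holds because PLK$(0)$ forces termination. Suppose that (a) fails. We construct a program violating (c), first over $T:=T_C(\bar x)$ at the origin.

Let $-p$ lie in the relative interior of a nonexposed face of $T^\circ$. Put
\[
F:=T\cap p^\perp,\qquad y\in\ri F,\qquad m:=\nu_T(y),\qquad Z:=\{x\in T\mid\nu_T(x)\ge m\}.
\]
By \eqref{stratum} and Lemma~\ref{lem:loc}, the set $Z$ is saturated and $Z[y]=\lin T[y]$. A normal at $y$ is normal at every point of $F$, so $F\subset Z$. The $(-p)$-chain $(y)$ is not complete by the choice of $p$. In particular $m\ge1$, and Lemma~\ref{lem:arc} provides an arc $y_t$.

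\smallskip
\noindent\emph{Step 1: a concave function that vanishes sharply on $Z$.}
For $z\in Z$, let $\beta(z)>0$ be the largest $m$-dimensional volume spanned by $m$ vectors of $N_T(z)$ of norm at most one. We claim that $\beta_0:=\inf_Z\beta>0$. We prove this for all reducible cones, with $m$ fixed, by induction on $\dim T^\circ$. If $\dim T^\circ<m$, then $Z$ is empty. Otherwise, suppose that $\beta(z_j)\to0$. Since $\beta$ is constant on $\lin T$, we may normalize $z_j$ and assume that $z_j\to z\notin\lin T$. A chart at $z$ changes $\beta$ by a bounded factor, which contradicts the claim for $T[z]$.

Let $V$ consist of the vectors $-(v_1+\dots+v_m)$, where $v_1,\dots,v_m\in T^\circ$ have norm at most one and span a volume of at least $\beta_0$. This set is compact and semialgebraic. Fix $\lambda\in V$ and a complete $(-\lambda)$-chain, with terminal sets $T'$ and $Z'$. The cone $(T')^\circ$ is a face of $T^\circ$ containing $-\lambda$. It therefore contains each $v_i$ and has dimension at least $m$. By Lemma~\ref{lem:loc}(ii), $Z'=\{x\in T'\mid\nu_{T'}(x)\ge m\}$, so $0\in Z'$. Lemma~\ref{lem:ident} and the compactness of $V$ give $\varepsilon>0$ with
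\begin{equation}\label{V}
\dist\big(-\lambda,N_T(x)\big)\ge2\varepsilon\quad\text{for all }\lambda\in V,\ x\in T\setminus Z .
\end{equation}
Define $u(x):=\min_{\lambda\in V}\ip\lambda x$, and let $V(x)$ be the set of minimizers. Then $u\ge0$ on $T$, and $u=0$ on $Z$ by the definition of $\beta_0$. By \eqref{V}, any minimizer of $\ip\lambda\cdot+\varepsilon\|\cdot-x\|$ over $T$ lies in $Z$. Hence
\begin{equation}\label{u}
u(x)\ge\varepsilon\dist(x,Z)\quad\text{for all }x\in T .
\end{equation}

\noindent\emph{Step 2: a uniform gradient inequality.}
We show that there is a rational $\eta\in(0,1)$ such that
\begin{equation}\label{loj}
\dist\big(-p-s\lambda,N_T(x)\big)\ge s\,u(x)^{1-\eta}
\end{equation}
for all unit vectors $x\in T\setminus Z$ with $u(x)$ small, all $\lambda\in V(x)$, and all $s\in(0,1]$.

Divide the left-hand side by $s\,u(x)$, and let $\mu(t)$ be the infimum of this quotient over such triples with $u(x)\le t$. The function $\mu$ is monotone and semialgebraic, so it suffices to prove that $\mu(t)\to\infty$ as $t\downarrow0$. If this fails, there are $M>0$ and semialgebraic curves $x(t)$, $\lambda(t)$, $s(t)$ as above, and $\zeta(t)\in N_T(x(t))$, such that
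\[
0<u(x)\le t,\qquad\|p+s\lambda+\zeta\|\le Ms\,u(x).
\]
Taking the inner product with $x$ shows that $0\le\ip px\le Mt$. Thus $\ip p{x(t)}$ is nondecreasing for small $t$.

For fixed $t$, the function $\ip{\zeta(t)}{x(\cdot)}$ is maximal at $t$, and $\ip{\lambda(t)}{x(\cdot)}-u(x(\cdot))$ is minimal at $t$. Hence $\ip\zeta{\dot x}=0$ and $\ip\lambda{\dot x}=\frac d{dt}u(x)$. Taking the inner product with $\dot x$ now gives
\[
\frac d{dt}\log u(x(t))\le M\|\dot x(t)\| .
\]
This is impossible, since $x(\cdot)$ has finite length and $u(x(t))\to0$.

\smallskip
\noindent\emph{Step 3: an objective with a lower exponent.}
Put $\omega(x,s):=\|x\|^{2+\eta}(\|x\|^2+s^2)^{-\eta/2}$ and $\omega(0,0):=0$. This function is positively homogeneous of degree two and is ${\cal C}^2$ away from the origin of $\R^{n+1}$, so it is ${\cal C}^{1,1}$. Differentiation gives
\begin{equation}\label{omega}
\ip{\nabla_x\omega(x,s)}x\ge\omega(x,s),\qquad\|\nabla_x\omega(x,s)\|\le3\|x\| .
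\end{equation}
Define
\[
\psi(x):=\min\Big\{u(x),\ \ip px+\min_{0\le s\le1}\big[s\,u(x)+\omega(x,s)\big]\Big\},\qquad\phi:=\psi+\delta_T .
\]
Thus $\psi$ is the minimum of a compact family of uniformly ${\cal C}^{1,1}$ functions: those of the \emph{first kind}, $\ip\lambda\cdot$, and those of the \emph{second kind}, $\ip{p+s\lambda}\cdot+\omega(\cdot,s)$. It is therefore of the form $g-h$. It is also semialgebraic, zero on $Z$, and positive on $T\setminus Z$.

A regular subgradient of $\phi$ at $x$ is a regular subgradient of $f+\delta_T$ for each function $f$ of the family that is active at $x$. Passing to the limit, every $w\in\partial\phi(x)$ belongs to $\nabla f(x)+N_T(x)$ for some active $f$.

We claim that
\begin{equation}\label{ratio}
\inf\big\{\|w\|^2/\phi(x)\ \big|\ \|x\|\le1,\ 0<\phi(x)\le t,\ w\in\partial\phi(x)\big\}\to\infty\quad\text{as }t\downarrow0 .
\end{equation}
By semialgebraicity, \eqref{ratio} gives PLK$(q)$ for some $q<1/2$.

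Suppose that \eqref{ratio} fails. Then there is a sequence, whose index we omit, along which $0<\phi(x)\to0$ and $\|w\|^2\le M\phi(x)$. By \eqref{V}, the active function associated with $w$ is eventually of the second kind:
\[
w\in p+s\lambda+\nabla_x\omega(x,s)+N_T(x),\qquad\phi(x)=\ip px+s\,u(x)+\omega(x,s),
\]
where we may take $\lambda\in V(x)$. We have $s<1$, because $\phi(x)\le u(x)$. Since $\omega(x,s)\to0$, we also have $r:=\|x\|\to0$. By \eqref{omega}, $\phi(x)\le\ip wx\le r\|w\|$, and therefore
\begin{equation}\label{small}
\|w\|\le Mr,\qquad\phi(x)\le Mr^2 .
\end{equation}
For $\hat x:=x/r$, this gives $\ip p{\hat x}\to0$. As $F\subset Z$, it follows that $u(\hat x)\to0$.

The number $\tau:=s/r$ minimizes $\tau u(\hat x)+(1+\tau^2)^{-\eta/2}$ over $[0,1/r]$. The minimum value tends to zero, so $\tau\to\infty$. Since $\tau<1/r$, the derivative vanishes at $\tau$:
\[
u(\hat x)=\eta\tau(1+\tau^2)^{-1-\eta/2}\ge c\,\tau^{-1-\eta}
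\]
for some $c>0$. Now \eqref{loj} and \eqref{omega} yield
\[
\|w\|\ge r\tau\,u(\hat x)^{1-\eta}-3r\ge r\big(c^{1-\eta}\tau^{\eta^2}-3\big).
\]
This contradicts \eqref{small} and proves \eqref{ratio}.

\smallskip
\noindent\emph{Step 4: a nonterminating sequence.}
Fix a small $t>0$. By Lemma~\ref{lem:arc}, \eqref{u}, and $F\subset Z$, we have $0<\ip p{y_t}<u(y_t)$. Consider $x=ry_t$ as $r\downarrow0$. Eventually $\ip px+\|x\|^2<u(x)$, so all active functions are of the second kind, and
\[
\phi(x)\ge r\ip p{y_t}\ge\|x\|^2 .
\]
Comparison with $s=0$ shows that every active parameter satisfies $s\,u(x)\le\|x\|^2$, so $s=O(r)$. All active gradients are therefore $p+O(r)$, and the local Lipschitz modulus of $\ip p\cdot-\psi$ at $x$ is $O(r)$. The sum rule applied to $\ip p\cdot+\delta_T=\phi+(\ip p\cdot-\psi)$ gives
\[
\dist\big(0,\partial\phi(ry_t)\big)\le\dist\big(-p,N_T(y_t)\big)+O(r).
\]

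Let $t\downarrow0$, choosing $r$ sufficiently small for each $t$, and transfer the program to $C$ by a chart. We obtain a program with a lower exponent at $\bar x$, with $\phi(\bar x)=0$, and feasible points $x^k\to\bar x$ such that, for some $c'>0$,
\[
r_k:=\|x^k-\bar x\|>0,\qquad\phi(x^k)\ge c'r_k^2,\qquad\dist\big(0,\partial\phi(x^k)\big)\to0 .
\]
Pass to a subsequence with $r_{k+1}\le r_k/2$, $\phi(x^{k+1})\le\phi(x^k)/2$, and $\dist(0,\partial\phi(x^{k+1}))\le r_k/2$. Then $r_k/2\le\|x^{k+1}-x^k\|\le3r_k/2$. Thus $({\cal H}1)$ and $({\cal H}2)$ hold with $a=2c'/9$ and $b=1$, and (c) fails.
\end{proof}

\section{Sharpness of Thresholds and Assumptions}\label{sec:sharp}

We now exhibit convex cones on which the thresholds of Section~\ref{sec:gap} are attained. For $d\ge2$, with the convention $0/0:=0$, define
\[
D:=\{x\in\R^d\mid0\le x_1\le\dots\le x_d\},\qquad\sigma(x):=\sum_{i=1}^{d-1}\frac{x_i^2}{x_{i+1}},
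\]
\[
K_d:=\{(x,t)\in D\times\R\mid t\ge\sigma(x)\}.
\]
The function $\sigma$ is continuous and sublinear on $D$, so $K_d$ is a closed convex cone in $\R^{d+1}$.

In the computations below it suffices to check PLK inequalities for regular subgradients, since they pass to the limit. If $\psi$ decreases at rate $\alpha$ along a feasible curve with initial speed at most $\beta$, then every regular subgradient at the initial point has norm at least $\alpha/\beta$.

\begin{theorem}[\bf attainment of the threshold]\label{thm:sharp}
The cone $K_d$ is reducible, and $\sd(K_d^\circ)=d$. There are a convex quadratic $g$ and a finite convex $h$ such that the origin minimizes $\phi=g-h+\delta_{K_d}$ and {\rm PLK}$(q)$ holds there if and only if $q\ge2^{-d}$.
\end{theorem}
\begin{proof}
Near a point with $t>\sigma(x)$, the cone $K_d$ coincides with a polyhedron. Consider a point $(\hat x,\sigma(\hat x))$, where $\hat x$ has $j$ zero coordinates. Write $\sigma=\sigma_j+\chi$, where $\sigma_j(x):=\sum_{i<j}x_i^2/x_{i+1}$ and $\chi$ is smooth near $\hat x$. The diffeomorphism $(x,t)\mapsto(x-\hat x,t-\chi(x))$ maps $K_d$ locally onto the closed convex cone $\{(\xi,\tau)\mid\xi\in T_D(\hat x),\ \tau\ge\sigma_j(\xi)\}$. Hence $K_d$ is reducible.

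Put $\Sigma:=\{s\in[0,1]^d\mid s_i\le s_1^{2^{i-1}}\text{ for all }i\}$ and
\[
\psi(x,t):=t+\min_{s\in\Sigma}\Big[s_1x_1+\sum_{i=2}^{d-1}\big(s_i^2x_{i+1}-2s_ix_i\big)+(x_d-s_d)^2\Big].
\]
This is $g-h$ with $g:=t+x_d^2$ and $h$ a maximum of affine functions. Set $x_{d+1}:=1$ and $\rho_i:=x_i/x_{i+1}$. For $(x,t)\in K_d$ near the origin, we have $\rho_i\in[0,1]$ and
\begin{equation}\label{ex}
\psi(x,t)=\big(t-\sigma(x)\big)+\rho_1x_1+\min_{s\in\Sigma}\Big[s_1x_1+\sum_{i=2}^dx_{i+1}(\rho_i-s_i)^2\Big].
\end{equation}
Let $R:=\max_i\rho_i^{2^{1-i}}$. The choice $s=(R,\rho_2,\dots,\rho_d)\in\Sigma$ shows that the minimum in \eqref{ex} is at most $Rx_1$. Thus $\psi\ge0$, with equality exactly when $x_1=0$ and $t=\sigma(x)$. Since $x_1=\rho_1\cdots\rho_d\le R^{2^d-1}$, we also get
\begin{equation}\label{R}
\psi(x,\sigma(x))\le2R^{2^d}.
\end{equation}

Let $w$ be a regular subgradient at a point where $\psi>0$. If $t>\sigma(x)$, then decreasing $t$ shows that $\|w\|\ge1$. Otherwise $t=\sigma(x)$ and $x_1>0$. Let $s$ attain the minimum in \eqref{ex}. Decreasing $x_1$ while keeping $t=\sigma(x)$ shows that $\|w\|\ge(2\rho_1+s_1)/3$.

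We claim that $2\rho_1+s_1\ge R/2$. This is clear if $\rho_1=R$ or $s_1\ge R/2$. In the remaining case, $\rho_i=R^{2^{i-1}}$ for some $i\ge2$, and $s_i\le\rho_i/4$. Consequently,
\[
\tfrac9{16}\,x_{i+1}\rho_i^2\le Rx_1=R\rho_1\cdots\rho_i\,x_{i+1}\le\rho_1R^{2^{i-1}-1}\rho_i\,x_{i+1}.
\]
Hence $\rho_1\ge9R/16$, which proves the claim. It follows that $\|w\|\ge R/6$, and \eqref{R} gives PLK$(2^{-d})$.

Next take the points with $\rho_i=R^{2^{i-1}}$ for all $i$ and $t=\sigma(x)$, and let $R\downarrow0$. Their distance to the solution set is at least $x_1=R^{2^d-1}$. By \eqref{R}, the error bound \eqref{eb}, and hence PLK$(q)$, fails for every $q<2^{-d}$. Finally, Theorem~\ref{thm:gap} forces $\sd(K_d^\circ)\ge d$, and the reverse inequality holds for every cone in $\R^{d+1}$.
\end{proof}

For $d=1$ the threshold $1/2$ is attained by $\|x\|^2$. Since $\sd(N)\le n-1$, the smallest positive optimal PLK exponent at local minimizers over reducible subsets of $\R^n$, $n\ge2$, is therefore exactly $2^{1-n}$.

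\begin{example}[\bf a quadratic objective with exponent $1/3$]
Minimize $\psi(x,t):=t+x_1x_2$ over $K_2$. If $t>\sigma(x)$, regular subgradients have norm at least one. If $t=\sigma(x)$ and $\psi>0$, then $x_1>0$, and
\[
\psi=\rho_1x_2(\rho_1+x_2)\le(\rho_1+x_2)^3,\qquad\|w\|\ge(2\rho_1+x_2)/3 .
\]
Thus PLK$(1/3)$ holds at the origin. For $\rho_1=x_2=R$ we have $\psi=2R^3$, while the distance to the solution set is at least $R^2$. No smaller exponent is valid, so Theorem~\ref{thm:smooth} is sharp.
\end{example}

\begin{example}[\bf convexity and Slater's condition do not replace reducibility]
For an even integer $m\ge2$, consider
\[
C:=\{(x,y,t)\in\R^3\mid x\ge0,\ y\ge0,\ t\ge y,\ t\ge x^m\},\qquad\psi:=t-x^m+xy .
\]
The constraints are convex and satisfy Slater's condition, and all normal cones are polyhedral. On $C$ we have $\psi\ge0$, with zero set $\{y=0,\ t=x^m\}$. If $t>x^m$, then one of $(0,0,-1)$ and $(0,-1,-1)$ is a feasible direction along which $\psi$ decreases at rate at least one. If $t=x^m$ and $\psi>0$, then $(0,-1,0)$ is feasible with rate $x$, while $\psi=xy\le x^{m+1}$. Hence PLK$(1/(m+1))$ holds at the origin. The points $(x,x^m,x^m)$ and \eqref{eb} exclude smaller exponents. Without reducibility there is therefore no gap, even in $\R^3$.
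\end{example}

\begin{example}[\bf local minimality is needed]
Let $C:=\{(x,y)\mid y\ge0\}$ and $\psi:=x^2(x^m-y)$, with $m\ge4$ even. The origin is stationary but is not a local minimizer. Where $\psi>0$, the feasible direction $(0,1)$ decreases $\psi$ at rate $x^2\ge\psi^{2/(m+2)}$. Thus PLK$(2/(m+2))$ holds. On the other hand, PLK$(0)$ fails, because $\psi(x,0)>0$ for $x\ne0$ and $\nabla\psi(x,0)\to0$.
\end{example}

\section{Specifications for Conic and Regularized Programs}\label{sec:spec}

Polyhedra and positive semidefinite cones are reducible at every point \cite[Section~3.4.4]{BS}. So are second-order cones, whose boundary is smooth away from the vertex, and the epigraph of the nuclear norm \cite{CDZ}. The normal cones of these sets are spectrahedral, hence facially exposed \cite{RG}. Both properties pass to Cartesian products.

\begin{corollary}[\bf nondegenerate conic programs]
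Let $\bar x$ be a local minimizer of $({\cal P})$ with $C=G^{-1}(K)$. Here $G\colon\R^n\to\R^l$ is ${\cal C}^{1,1}$, and $K$ is a product of polyhedra, second-order cones, and positive semidefinite cones. Assume the nondegeneracy condition
\begin{equation}\label{nd}
\nabla G(\bar x)\R^n+\lin T_K(G(\bar x))=\R^l ,
\end{equation}
which is automatic if $G$ is the identity. Then any lower exponent at $\bar x$ implies {\rm PLK}$(0)$.
\end{corollary}
\begin{proof}
Let $\Phi$ be a chart of $K$ at $G(\bar x)$, put $T:=T_K(G(\bar x))$, and let $\Pi$ be the projection onto $(\lin T)^\perp$. By \eqref{nd}, the mapping $\Xi:=\Pi\circ\Phi\circ G$ is a submersion at $\bar x$, and locally $C=\Xi^{-1}(T\cap(\lin T)^\perp)$. Completing $\Xi$ to a local diffeomorphism shows that $C$ is reducible at $\bar x$. Condition \eqref{nd} persists at nearby feasible points, because $\lin T_K(G(x))\supset\nabla\Phi(G(x))^{-1}\lin T$. Thus $C$ is reducible around $\bar x$.

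Finally, $N_C(\bar x)=\nabla G(\bar x)^\top T^\circ$, and \eqref{nd} says that $\nabla G(\bar x)^\top$ is injective on the span of $T^\circ$. Hence $N_C(\bar x)$ is facially exposed, and Theorem~\ref{thm:gap} applies with $d=1$.
\end{proof}

The next result allows a nondifferentiable plus function, a setting proposed for further study in \cite[Section~7]{BMMN}. It includes $\ell_1$, group lasso, $\ell_1-\ell_2$, and nuclear norm regularization of any ${\cal C}^{1,1}$ loss.

\begin{corollary}[\bf regularized difference programs]
Let $\phi(x)=g(x)-h(x)+\sum_jP_j(x_j)$, where $g$ and $h$ are as in $({\cal P})$ and the $x_j$ are disjoint blocks of variables. Suppose that each $P_j$ is a finite polyhedral convex function, or a positive multiple of the Euclidean or nuclear norm. Then any lower exponent of $\phi$ at a local minimizer implies {\rm PLK}$(0)$ there.
\end{corollary}
\begin{proof}
Minimize $\tilde\psi(x,t):=g(x)-h(x)+\sum_jt_j$ over $C:=\{(x,t)\mid t_j\ge P_j(x_j)\text{ for all }j\}$. This set is reducible at every point and has facially exposed normal cones. On $C$ we have $\tilde\psi=\phi(x)+\sum_j(t_j-P_j(x_j))$. Since the $P_j$ are Lipschitz continuous, the error bound \eqref{eb} for $\phi$ passes to the lifted program. Theorem~\ref{thm:gap} gives \eqref{sharp} for that program. It remains to note that $w\in\partial\phi(x)$ implies $(w,0)\in\partial^+\tilde\psi(x,t)+N_C(x,t)$ when $t_j=P_j(x_j)$ for all $j$.
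\end{proof}

In both corollaries, a lower exponent therefore makes every sequence that satisfies $({\cal H}1)$ and $({\cal H}2)$ and converges to the minimizer terminate finitely.

\section{Conclusions}\label{sec:final}

At local minimizers of difference programs over reducible sets, there is a gap between $0$ and the positive optimal PLK exponents. Its worst-case width is $2^{-d}$ for normal cones of singularity degree $d\ge1$, and $1/3$ for smooth objectives. For semialgebraic tangent cones, the gap contains all lower exponents exactly when the normal cone is facially exposed.

Two questions remain open. Theorem~\ref{thm:sharp} shows that $2^{-d}$ is optimal among all cones of singularity degree $d$, but we have not determined the smallest genuine exponent for each individual cone. Also, the nonterminating sequences of Theorem~\ref{thm:char} are only shown to satisfy $({\cal H}1)$ and $({\cal H}2)$. It would be useful to know which particular algorithms can generate such sequences.

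\end{document}
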